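# Integral control of port-Hamiltonian systems: limits of unmatched disturbance rejection without position measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the passive-output integral controller of Ferguson, Donaire and Middleton can be extended. For fully actuated mechanical systems with constant mass and interconnection matrices, it globally rejects constant unmatched disturbances of any size, for every strongly convex potential. We let each matrix in turn depend on the configuration, under boundedness assumptions, and admit any $C^1$ time-invariant dynamic feedback of the passive output. For a variable mass matrix, we find the exact limit on the size of the disturbances that can be rejected globally, in any dimension. An explicit controller works up to this limit, whereas the limit for passive controllers is zero unless a certain cubic form vanishes. For a variable interconnection matrix, we prove a spectral bound on all controllers that are independent of the potential. It is sharp for local stabilisation with isotropic stiffness and, in the worst case, for global stabilisation with one degree of freedom.

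## I. INTRODUCTION

Port-Hamiltonian (pH) models separate the energy of a system from the structure through which that energy flows [2]. A controller built on this structure can often be designed without knowing the energy function. Control by Interconnection (CbI), in which the controller is a passive system attached to the plant, is the standard example.

Constant disturbances move the equilibrium, and integral action is used to restore it. For non-passive outputs, such as positions, this was achieved in [3]–[5] by state feedback and a change of coordinates. Ferguson, Donaire and Middleton [1] removed the change of coordinates. For unmatched disturbances their controller has a CbI form, studied first in [6], which *does not measure the variable that it regulates*. The result needs a separable Hamiltonian and a constant interconnection between the actuated and unactuated states [1, Assumptions 2 and 7]. Non-constant mass matrices are left there as future work.

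The closest later result is [7]. It admits non-separable Hamiltonians, but under an unmatched disturbance it regulates a gradient of the Hamiltonian, and the position can then move away from its set point. It also admits a state-dependent interconnection, provided that the disturbance depends on the state in the same way. Sufficient conditions for shifted passivity with state-dependent matrices are given in [8]. Neither work bounds what other controllers could achieve.

This paper gives such bounds for fully actuated mechanical systems under time-invariant feedback of the passive output, and constructs controllers that meet them. The two assumptions of [1] turn out to exclude different obstructions.

- A variable mass matrix can create a second equilibrium that the controller cannot distinguish from the set point. For strongly convex potentials and suitably bounded mass matrices, we show that this obstruction alone determines the limit for global regulation.
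- A variable interconnection matrix creates no such equilibrium, but it can create unstable zeros. No controller serves all $\mu$-strongly convex potentials once one of these zeros has real part above $\sqrt\mu$.

The first construction uses a normalised cross term of a kind familiar in robotics [12]. The second bound is a gain margin argument in the spirit of Tannenbaum [9], carried out with subharmonic functions (compare [10]).

Section II collects background material and Section III contains the main results. Section IV treats passive controllers, Section V gives two examples and Section VI concludes.

## II. BASIC RESULTS ON DISTURBED MECHANICAL SYSTEMS

### A. Port-Hamiltonian model

We consider the system

$$
\begin{aligned}
\dot p&=-K^\top(q)\nabla_q\mathcal H+u, & y&=\nabla_p\mathcal H,\\
\dot q&=K(q)\nabla_p\mathcal H-d, & \mathcal H&=\tfrac12p^\top M^{-1}(q)p+V(q),
\end{aligned}\tag{1}
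$$

where $q,p,u,y\in\mathbb R^m$ and $d\in\mathbb R^m$ is an unknown constant. This is the model of [1, Sec. V-B] without damping, gyroscopic terms or matched disturbance, and with $M$ allowed to vary. The set point is $q=0$. The following assumptions hold throughout.

**Assumption 1.** $M=M^\top>0$ and $K$ are smooth. They are bounded, as are their inverses and first derivatives. The coordinates are normalised so that $K(0)=I$.

**Assumption 2.** $V$ belongs to the set $\mathcal V_\mu$ of smooth functions with $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V\ge\mu I$, where $\mu>0$.

### B. Integral action from the passive output

With scalar gains $r,k>0$ and a quadratic controller energy, the CbI controller of [1, Sec. IV] is

$$
u=-r(y-w),\qquad \dot w=k(y-w).\tag{2}
$$

If $M$ and $K$ are constant, it renders an equilibrium with $q=0$ globally asymptotically stable for every $d$ and every $V\in\mathcal V_\mu$ [1, Prop. 2].

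### C. Two lemmas

Let $h(x)=\sqrt{1+|x|^2}-1$. This function is convex and even, and it satisfies

$$
\tfrac13\min(|x|^2,1)\le h(x)\le\min(|x|^2,|x|),\qquad h(x+x')\le2h(x)+2h(x').\tag{3}
$$

**Lemma 1.** Suppose that signals $q,\pi,E,f$ and a function $U$ satisfy

$$
\begin{gathered}
E\ge c(|q|^2+|\dot q|^2),\qquad \dot E\le-c|\dot q|^2+C|f|^2,\\
|\pi|\le C|\dot q|,\qquad |\dot\pi+\nabla U(q)|\le C(|\dot q|+|\dot q|^2+|f|),
\end{gathered}\tag{4}
$$

for some $c,C>0$. Suppose also that a $C^1$ vector field $\psi$ satisfies

$$
|\psi(q)|\le C\min(|q|,1),\qquad \|\partial\psi/\partial q\|\le C,\qquad \psi^\top\nabla U\ge c\,h(q).\tag{5}
$$

Then there are $\epsilon,c_1,c_2>0$, depending only on $c$ and $C$, such that $\mathcal L_0=E+\epsilon\psi^\top\pi$ satisfies $E/2\le\mathcal L_0\le2E$ and

$$
\dot{\mathcal L}_0\le-c_1\big(|\dot q|^2+h(q)\big)+c_2|f|^2 .
$$

*Proof.* Since $|\psi|^2\le3C^2h(q)$, Young's inequality gives

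$$
\begin{aligned}
\tfrac{d}{dt}(\psi^\top\pi)&\le 2C^2|\dot q|^2-c\,h(q)+C|\psi|(|\dot q|+|f|)\\
&\le-\tfrac c2h(q)+C'(|\dot q|^2+|f|^2),
\end{aligned}
$$

where $C'$ depends only on $c$ and $C$. Also $|\psi^\top\pi|\le C^2E/(2c)$. Both claims follow for small $\epsilon$. ∎

We write $\alpha(A)$ for the largest real part of an eigenvalue of $A$.

**Lemma 2** (see [11]).

1. If $\mathcal A(z)$ is an entire matrix function, then $\alpha(\mathcal A(z))$ is continuous and subharmonic.
2. A function that is continuous and bounded above on $\operatorname{Re}z\ge0$, and subharmonic in the interior, does not exceed its supremum over the imaginary axis.

The first statement is Vesentini's theorem applied to $\exp\mathcal A(z)$. The second is the Phragmén–Lindelöf principle.

## III. LIMITS OF INTEGRAL ACTION WITHOUT POSITION MEASUREMENT

### A. Problem formulation

A *controller* is a system

$$
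\dot\xi=\phi_1(\xi,y),\qquad u=\phi_2(\xi,y),\tag{6}
$$

of any finite order, with $\phi_1,\phi_2$ of class $C^1$. It need not be passive, and the closed loop need not have pH form.

As in [1], the objective is to preserve the set point of the unactuated state. A closed-loop equilibrium is *regulated* if $q=0$ there. A controller *rejects disturbances of size* $\delta>0$ if, for each $|d|\le\delta$, the closed loop has a globally asymptotically stable regulated equilibrium.

Our global designs use a saturation. Fix a smooth, bounded, globally Lipschitz map $S:\mathbb R^m\to\mathbb R^m$ that is the identity on the unit ball, and write $\hat w=\delta S(w/\delta)$.

### B. State-dependent mass matrix

Let $K=I$ and define

$$
\begin{aligned}
F(q,d)&=\tfrac12\nabla_q\big(d^\top M(q)d\big),\\
U_d(q)&=V(q)-\tfrac12d^\top[M(q)-M(0)]d+F(0,d)^\top q .
\end{aligned}
$$

The plant then reads

$$
\dot q=y-d,\qquad \dot p=-\nabla V(q)+F(q,y)+u.\tag{7}
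$$

Every regulated equilibrium therefore has $y=d$ and $u=-F(0,d)$. The limits are expressed through

$$
\begin{aligned}
\delta^*(V)&=\inf\{|d|:\ \nabla U_d(q)=0\text{ for some }q\ne0\},\\
\Lambda&=\sup_{|d|=1,\ q\neq0}\frac{q^\top[F(q,d)-F(0,d)]}{|q|^2},
\end{aligned}
$$

with $\inf\emptyset=\infty$. Assumption 1 gives $0\le\Lambda<\infty$. We propose the following modification of (2):

$$
u=-r(y-\hat w)-F(0,\hat w),\qquad \dot w=k(y-w).\tag{8}
$$

**Proposition 1.** Consider (1) with $K=I$, and fix $r>0$.

1. If $\delta>\delta^*(V)$, no controller rejects disturbances of size $\delta$, even if it is designed for this $V$.
2. If $\delta<\delta^*(V)$, the controller (8) rejects disturbances of size $\delta$ for all sufficiently small $k>0$.
3. If $\delta^2\Lambda<\mu$, one value of $k$ serves every $V\in\mathcal V_\mu$. If $\delta^2\Lambda>\mu$, there is a quadratic $V\in\mathcal V_\mu$ for which no controller rejects disturbances of size $\delta$.

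*Proof.* **1)** Choose $|d|\le\delta$ and $q_1\ne0$ with $\nabla U_d(q_1)=0$. Suppose that a regulated equilibrium exists, with controller state $\bar\xi$. Then $\phi_1(\bar\xi,d)=0$ and $\phi_2(\bar\xi,d)=-F(0,d)$. By (7), the point $(q,p,\xi)=(q_1,M(q_1)d,\bar\xi)$ is a second equilibrium, which excludes global attractivity.

**2)** All constants in this part are independent of $k$ and of $d$ in the ball $|d|\le\delta$.

Choose $t>1$ with $t\delta<\delta^*(V)$. The function $U_{td}$ is radially unbounded and has no critical point other than $0$. Hence $U_{td}\ge0$ and $\nabla^2U_{td}(0)\ge0$. Since $U_d-V$ is quadratic in $d$,

$$
U_d=t^{-2}U_{td}+(1-t^{-2})V .
$$

It follows that $U_d\ge c|q|^2$ and $\nabla^2U_d(0)\ge cI$ for some $c>0$. As $0$ is the only critical point of $U_d$, compactness gives a positive lower bound for $|\nabla U_d(q)|/|q|$ on each bounded set of $q\neq0$.

Since $F(\cdot,d)$ is bounded, $q^\top\nabla U_d\ge\mu|q|^2/2$ outside some ball. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals one on this ball. Then

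$$
\psi=\chi\nabla U_d+(1-\chi)\frac{q}{\sqrt{1+|q|^2}}
$$

satisfies (5) with $U=U_d$.

Put $e=w-d$. The control law gives $u+F(0,d)=-r\dot q+f$, where

$$
f=r(\hat w-d)-F(0,\hat w)+F(0,d).
$$

Because of the saturation, $|f|\le C\min(|e|,1)$. Define

$$
\pi=M\dot q=p-Md,\qquad E=\tfrac12\dot q^\top M\dot q+U_d(q).
$$

Up to a constant, $E$ equals $\mathcal H-d^\top p+F(0,d)^\top q$. Thus (7) yields

$$
\begin{aligned}
\dot E&=-r|\dot q|^2+\dot q^\top f,\\
\dot\pi+\nabla U_d&=F(q,d+\dot q)-F(q,d)-\dot Md-r\dot q+f,
\end{aligned}
$$

and (4) follows from Assumption 1. By Lemma 1 and (3), there is $c_3>0$ such that

$$
\dot{\mathcal L}_0\le-c_1\big(|\dot q|^2+h(q)\big)+c_3h(e).
$$

It remains to absorb $h(e)$. Since $\dot e=k(\dot q-e)$, the variable $\eta=q-e/k$ satisfies $\dot\eta=e=k(q-\eta)$. For $k\le1/2$, convexity and evenness of $h$ give

$$
h(e)\le kh(q)+kh(\eta),\qquad \tfrac d{dt}h(\eta)\le kh(q)-kh(\eta).
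$$

The function $\mathcal L=\mathcal L_0+2c_3h(\eta)$ is positive definite and radially unbounded in the global coordinates $(q,\dot q,\eta)$. It satisfies

$$
\dot{\mathcal L}\le-c_1|\dot q|^2-(c_1-3kc_3)h(q)-kc_3h(\eta),
$$

which is negative definite for $k<c_1/(3c_3)$.

**3)** If $\delta^2\Lambda<\mu$, then $q^\top\nabla U_d\ge(\mu-\delta^2\Lambda)|q|^2$, and so $U_d\ge\frac12(\mu-\delta^2\Lambda)|q|^2$. The preceding argument applies with $\psi=q/\sqrt{1+|q|^2}$, and its constants no longer depend on $V$.

If $\delta^2\Lambda>\mu$, there are $|d|=\delta$ and $q_1\neq0$ such that $z=F(q_1,d)-F(0,d)-\mu q_1$ satisfies $z^\top q_1>0$. The potential

$$
V(q)=\frac\mu2|q|^2+\frac{(z^\top q)^2}{2z^\top q_1}
$$

belongs to $\mathcal V_\mu$ and gives $\nabla U_d(q_1)=0$. The argument of part 1 applies. ∎

**Remark 1.** The limit $\sqrt{\mu/\Lambda}$ is infinite at every choice of set point only if $M$ is constant. Indeed, if $\Lambda=0$ at every set point, each function $q\mapsto d^\top M(q)d$ is concave. It is also non-negative, hence constant. In this sense the constant mass matrix of [1] is necessary.

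### C. State-dependent interconnection matrix

Now let $M=I$. Every regulated equilibrium has $p=d$ and $u=0$, so the set of these equilibria does not depend on $V$. Define

$$
A(d)=\frac{\partial (K(q)d)}{\partial q}\Big|_{q=0},\qquad
\ell_0=\max_{|d|\le1}\alpha(A(d)),\qquad \ell_1=\max_{|d|\le1}\|A(d)\| .
$$

With $v=p-d$ and $\Omega=\nabla^2V(0)$, the linearised plant is

$$
\dot q=A(d)q+v,\qquad \dot v=-\Omega q+u.\tag{9}
$$

Its zeros are the eigenvalues of $A(d)$.

**Proposition 2.** Consider (1) with $M=I$, any controller (6) and any regulated equilibrium for the disturbance $d$. Let $\mathcal A(\kappa)$ be the closed-loop Jacobian there for $V=\frac\kappa2|q|^2$. Then

$$
\sup_{\kappa\ge\mu}\alpha(\mathcal A(\kappa))\ \ge\ \alpha(A(d))-\sqrt\mu .\tag{10}
$$

In particular, if $\delta\ell_0>\sqrt\mu$, there is $|d|\le\delta$ for which each regulated equilibrium is unstable for some $\kappa\ge\mu$. No single controller then rejects disturbances of size $\delta$ for all $V\in\mathcal V_\mu$.

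*Proof.* Let $(A_c,B_c,C_c,D_c)$ be the linearisation of the controller, so that

$$
\mathcal A(\kappa)=\begin{bmatrix}A(d)&I&0\\-\kappa I&D_c&C_c\\0&B_c&A_c\end{bmatrix}.
$$

We let the stiffness be complex and define

$$
\varphi(z)=\alpha\big(\mathcal A(\mu-z^2)\big)-\operatorname{Re}z,\qquad \operatorname{Re}z\ge0 .
$$

By Lemma 2, $\varphi$ is continuous and subharmonic. For $|z|\ge1$, the similarity $\operatorname{diag}(zI,I,I)$ transforms $\mathcal A(\mu-z^2)$ into

$$
z\begin{bmatrix}0&I&0\\I&0&0\\0&0&0\end{bmatrix}+
\begin{bmatrix}A(d)&0&0\\-(\mu/z)I&D_c&C_c\\0&B_c&A_c\end{bmatrix}.
$$

The Hermitian part of the first term has largest eigenvalue $\operatorname{Re}z$, and the second term is bounded. Hence $\varphi$ is bounded above, and Lemma 2 gives

$$
\varphi(\sqrt\mu)\le\sup_{\nu\in\mathbb R}\varphi(i\nu)=\sup_{\kappa\ge\mu}\alpha(\mathcal A(\kappa)).
$$

The matrix $\mathcal A(0)$ is block triangular with $A(d)$ on its diagonal, so $\varphi(\sqrt\mu)\ge\alpha(A(d))-\sqrt\mu$. This proves (10) and the instability statement.

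Finally, global asymptotic stability for one $V$ makes the regulated equilibrium unique. That same equilibrium would have to be stable for every $V$, which is impossible. ∎

To show that the bound is sharp, we give (2) state-dependent gains:

$$
u=-R(w)(y-w),\qquad\dot w=kG(w)(y-w).\tag{11}
$$

**Proposition 3.** Consider (1) with $M=I$, and let $\omega=\sqrt\mu$. In each case below, there is $k>0$ such that (11) renders $(q,p,w)=(0,d,d)$ locally exponentially stable for all $|d|\le\delta$ and all the indicated potentials.

1. If $\delta\ell_0<\omega$, take $R(w)=2\omega I-A(w)$ and $G(w)=\omega I-A(w)$. This serves all $V\in\mathcal V_\mu$ for which $\nabla^2V(0)$ is a multiple of $I$.
2. If $\delta\ell_1<\omega$, take $R(w)=A^\top(w)+2\gamma I$ and $G=I$, where $0<\gamma<\omega-\delta\ell_1$. This serves all $V\in\mathcal V_\mu$.

*Proof.* Since $y-w$ vanishes at the equilibrium, the linearised controller has constant gains $R(d)$ and $G(d)$. Write $A=A(d)$.

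**1)** Let $\Omega=(\omega^2+\Delta)I$ with $\Delta\ge0$. Triangularising $A$ shows that a closed-loop eigenvalue with $\operatorname{Re}s\ge0$ satisfies

$$
(s+b)^2+\Delta=\tau(b+\omega)(s+b-\omega),\qquad \tau=\frac{kb}{s+kb},\tag{12}
$$

where $\omega-b$ is an eigenvalue of $A$. The numbers $b$ lie in a compact set on which $\operatorname{Re}b\ge\omega-\delta\ell_0>0$.

Suppose that such solutions exist along a sequence $k\to0$. We have $|\tau|\le|b|/\operatorname{Re}b$ and $\tau s=kb(1-\tau)\to0$, so the right side of (12) is bounded. The left side is the product of the factors $s+b\pm i\sqrt\Delta$, each of modulus at least $\operatorname{Re}b$. Consequently $s$ and $\Delta$ are bounded, $\tau$ stays away from zero, and $s\to0$.

Along a convergent subsequence, the limits satisfy $b^2+\Delta=\tau(b^2-\omega^2)$. Therefore

$$
\frac sk=b\Big(\frac1\tau-1\Big)\longrightarrow-\frac{\omega^2+\Delta}{b+\Delta/b}.
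$$

This limit has negative real part, a contradiction.

**2)** A closed-loop eigenvalue with $\operatorname{Re}s\ge0$ gives a unit vector $x\in\mathbb C^m$ with

$$
\big[(sI+(1-\tau)R)(sI-A)+\Omega\big]x=0,\qquad \tau=\frac k{s+k}.\tag{13}
$$

Put $z=s+\gamma$ and $B=A+\gamma I$, so that $\|B\|<\omega$. Then

$$
P:=(sI+R)(sI-A)+\Omega=z^2I+z(B^\top-B)+\Omega-B^\top B .
$$

Since $\Omega\ge B^\top B$, we have $\operatorname{Re}(x^*Px/z)\ge\gamma$, and so $|Px|\ge\gamma|z|$.

If $|s|\ge\sqrt k$, then $|\tau|\le\sqrt k$, and (13) gives $|Px|=|\tau R(sI-A)x|\le C\sqrt k\,|z|$. This is impossible for small $k$.

If $|s|<\sqrt k$, then (13) and $|1-\tau|\le1$ give

$$
\omega^2\le|\Omega x|\le\|RA\|+C\sqrt k\le(\delta\ell_1+\gamma)^2+C\sqrt k ,
$$

which is also impossible for small $k$. In both cases $C$ is independent of $\Omega$ and $d$. ∎

**Remark 2.** For every $K$, the number $\sqrt\mu/\ell_0$ is thus the exact limit for making one regulated equilibrium stable for all isotropic stiffnesses $\kappa\ge\mu$. It is the exact limit for the whole of $\mathcal V_\mu$ whenever $\ell_0=\ell_1$. This equality holds if all $A(d)$ are symmetric, for example if $K=\operatorname{diag}(K_i(q_i))$.

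The next result shows that the global limit is positive in every dimension.

**Proposition 4.** Consider (1) with $M=I$, and fix $r>0$. For all sufficiently small $\delta,k>0$, the controller (8), in which now $F=0$, rejects disturbances of size $\delta$ for every $V\in\mathcal V_\mu$.

*Proof.* Take $\delta,k\le1$. The constants below are independent of $V,d,\delta$ and $k$. Put $b=K^{-1}\dot q=p-K^{-1}d$. Then

$$
\dot b=-K^\top\nabla V-rb-\big(\tfrac d{dt}K^{-1}\big)d+f,\qquad f=r(\hat w-K^{-1}d).
$$

For small $\delta$, Lemma 1 applies with $E=\frac12|b|^2+V$, $\pi=K^{-\top}b$, $U=V$ and $\psi=q/\sqrt{1+|q|^2}$.

Let $D=|\dot q|^2+h(q)$ and $h_\delta(x)=\delta^2h(x/\delta)$, and note that $h_\delta(x)\le\min(h(x),\delta|x|)$. Define

$$
e=w-d,\qquad\zeta=kq-e,\qquad n=(K^{-1}-I)(\dot q+d),
$$

so that $\dot\zeta=k(kq-n-\zeta)$. We have $\|K^{-1}-I\|\le C\min(|q|,1)$ and $|\hat w-d|^2\le Ch_\delta(e)$. Together with (3), these give

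$$
h_\delta(kq)\le kD,\qquad h_\delta(n)\le C\delta D,\qquad |f|^2\le C(\delta+k)D+Ch_\delta(\zeta).
$$

Lemma 1 and the convexity of $h_\delta$ now yield

$$
\begin{aligned}
\dot{\mathcal L}_0&\le-c_1D+C(\delta+k)D+Ch_\delta(\zeta),\\
k^{-1}\tfrac d{dt}h_\delta(\zeta)&\le h_\delta(kq-n)-h_\delta(\zeta)\le C(\delta+k)D-h_\delta(\zeta).
\end{aligned}
$$

For small $\delta+k$, the function $\mathcal L_0+(C+1)h_\delta(\zeta)/k$ is therefore a strict, radially unbounded Lyapunov function in the coordinates $(q,\dot q,\zeta)$. ∎

## IV. LIMITS OF THE INTEGRAL ACTION CONTROLLER AS CbI

The controllers (8) and (11) need not be passive. We call (6) *passive* if a $C^1$ storage function $\mathcal H_c(\xi)\ge0$ satisfies $\dot{\mathcal H}_c\le-u^\top y$. With a variable mass matrix, passivity generally has to be given up.

**Proposition 5.** Consider (1) with $K=I$. If the cubic form $d\mapsto d^\top F(0,d)$ is not identically zero, no passive controller rejects disturbances of size $\delta$, for any $\delta>0$.

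*Proof.* At a regulated equilibrium, passivity gives $0\le-u^\top y=d^\top F(0,d)$. A non-zero cubic form takes negative values in every ball about the origin. ∎

In physical terms, holding the set point against some disturbances requires a steady supply of power.

The situation differs for a variable interconnection. With one degree of freedom, the unmodified passive controller (2) works globally, and Section V-A shows that it is optimal in the worst case.

**Proposition 6.** Consider (1) with $m=1$ and $M=1$, and let $k_0=\inf K$. Suppose that

$$
\delta\sup|K'/K|<k_0\sqrt\mu .\tag{14}
$$

Then (2), with $r=k_0\sqrt\mu$ and sufficiently small $k$ independent of $V$, rejects disturbances of size $\delta$ for every $V\in\mathcal V_\mu$.

*Proof.* Choose $a>0$ with $\delta\sup|K'/K|\le a<r$. Use the coordinate $\theta=\int_0^q dx/K(x)$, and define

$$
U(\theta)=V(q),\qquad g(\theta)=d-\frac d{K(q)},\qquad\Gamma(\theta)=\int_0^\theta g .
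$$

Then $g(0)=0$ and $|g'|=|d|\,|K'/K|\le a$. Since $U'=KV'$ and $|q|\ge k_0|\theta|$, we also have $\theta U'\ge r^2\theta^2$.

With $v=p-d$, $e=w-d$, $b=v+g$ and $n=e+g$, the closed loop is

$$
\dot\theta=b,\qquad\dot v=-U'-r(b-n),\qquad\dot e=k(b-n).
$$

Direct differentiation gives

$$
\begin{aligned}
E_1&=\tfrac12b^2+U, &\dot E_1&=-(r-g')b^2+rbn,\\
E_2&=\tfrac12v^2+U+\tfrac r{2k}e^2, &\dot E_2&=gU'-r(b-n)^2,\\
E_3&=\theta v+\tfrac r2\theta^2+\Gamma, &\dot E_3&=b^2-\theta U'+r\theta n,\\
E_4&=\theta e+\Gamma, &\dot E_4&=bn+k\theta(b-n).
\end{aligned}
$$

Let $\beta=(r-a)/(2a)$ and

$$
\mathcal L=E_1+\beta(E_2+2aE_3)-r(1+2\beta)E_4 .
$$

The terms in $bn$ cancel in $\dot{\mathcal L}$. Using $(g-2a\theta)U'\le-ar^2\theta^2$ and $r-g'+\beta(r-2a)\ge(r-a)/2$, we obtain

$$
\dot{\mathcal L}\le-\frac{r-a}2b^2-\beta r(n-a\theta)^2-\beta ar(r-a)\theta^2-kr(1+2\beta)\theta(b-n).
$$

For small $k$, the right side is negative definite in $(\theta,b,n)$.

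To bound $\mathcal L$ from below, we use $U\ge r^2\theta^2/2$, $\Gamma\le a\theta^2/2$ and $\frac12v^2+2a\theta v\ge-2a^2\theta^2$. The resulting coefficient of $\theta^2$ is

$$
\tfrac12r(r-a)+\beta\big(\tfrac12r^2-a^2\big)\ge\tfrac14r(r-a).
$$

Therefore

$$
\mathcal L\ge\tfrac12b^2+\tfrac14r(r-a)\theta^2-r(1+2\beta)\theta e+\frac{\beta r}{2k}e^2 ,
$$

which is positive definite and radially unbounded for small $k$. Both restrictions on $k$ involve only $a$ and $r$. ∎

## V. EXAMPLES

### A. Electrical network

Consider a unit inductor with flux $p$ and a capacitor with charge $q$ and energy $V(q)$, drained by an unknown current $d$. Let the two be coupled by a modulated transformer of ratio

$$
K(q)=1+\epsilon\sin(q/\epsilon),\qquad0<\epsilon<1 .
$$

Only the inductor current is measured. With $K=1$, as in [1, Sec. V-A], currents of any size are rejected.

Here $A(d)=d$. By Proposition 2, no controller serves all of $\mathcal V_\mu$ when $\delta>\sqrt\mu$, although $K$ differs from a constant by at most $\epsilon$. By Proposition 6, the controller (2) does so when $\delta<(1-\epsilon)^2\sqrt\mu$. Letting $\epsilon\to0$ shows that the right side of (14) cannot be multiplied by any constant greater than one, whatever controller (6) is used.

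For $d>0$, the linearisation (9) is the equivalent circuit of a tunnel diode. Its passive stabilisation with known parameters is a classical problem [13].

### B. Mechanical systems

Consider a two-link arm with $K=I$, whose elbow is to be held at a right angle. With $q_2$ the deviation from this angle,

$$
M(q)=\begin{bmatrix}m_1-2m_3\sin q_2&m_2-m_3\sin q_2\\ m_2-m_3\sin q_2&m_2\end{bmatrix},
$$

where the positive constants $m_i$ are such that $M>0$. The first entry of $F(q,d)$ is zero and the second is $-m_3d_1(d_1+d_2)\cos q_2$.

Since $d^\top F(0,d)=-m_3d_1d_2(d_1+d_2)$, Proposition 5 excludes every passive controller. For general controllers,

$$
\Lambda=m_3\,\frac{1+\sqrt2}2\,\max_{x>0}\frac{1-\cos x}x\approx0.875\,m_3 .
$$

The exact limit for the class $\mathcal V_\mu$ is therefore $\sqrt{\mu/\Lambda}\approx1.07\sqrt{\mu/m_3}$, and (8) works for every smaller $\delta$. This limit is a global effect, since $\nabla^2U_d(0)=\nabla^2V(0)$ for all $d$.

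## VI. CONCLUSION

The controller of [1] rejects unmatched disturbances of any size without measuring the position or knowing the potential. Under Assumptions 1 and 2, and within time-invariant feedback of the passive output, neither of its constancy assumptions can be dropped while keeping this property in general.

For a variable mass matrix, the global limit is $\delta^*(V)$ for a known potential and $\sqrt{\mu/\Lambda}$ for the class $\mathcal V_\mu$. For a variable interconnection matrix, the global limit for $\mathcal V_\mu$ is positive and at most $\sqrt\mu/\ell_0$. This upper bound is sharp in the senses of Remark 2 and Section V-A.

We have not decided the cases in which $\delta$ equals a limit, found the exact global limit for a given non-constant $K$, or treated simultaneous variation of $M$ and $K$.
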